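\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\1}{\mathbf 1}
\newcommand{\noi}{\noindent}
\newcommand{\pf}[1]{\medskip\noindent{\bf Proof of #1:}}
\newcommand{\epf}{\hfill$\Box$\medskip}

\begin{document}
\sloppy
\title{Optimal kernels for regression with fractional local to unity root errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper describes the kernel that replaces Epanechnikov's when the regression errors follow a fractional local to unity root (FLUR) model with memory parameter $d>0$, and the bandwidth is of the same order as the correlation length. The optimal kernel is the probability measure that minimizes a Mat\'ern energy plus a bias penalty. It yields asymptotically minimax nonnegative weights at an interior point over a second order Taylor class. We show that it has a density if and only if $d<2$. For every real $d>2$, its support is either finite, or an interval (possibly a single point) together with two infinite sequences of atoms that converge to the endpoints. For small penalties the second case occurs with an interval of positive length, and the weights are then asymptotically minimax among all linear estimators. At the endpoints of this interval the density vanishes, jumps, or diverges according as $\sin\pi d$ is positive, zero, or negative.
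\end{abstract}

\section{Introduction}

This paper asks which smoothing kernel is best when the regression errors follow a fractional local to unity root (FLUR) model. For $d>0$ and a tempering parameter $\lambda_N>0$, the FLUR process is the stationary solution of
\begin{equation}\label{flur}
(1-e^{-\lambda_N}B)^dX_{d,\lambda_N}(j)=\zeta(j),
\end{equation}
where $B$ is the backward shift and the $\zeta(j)$ are i.i.d.\ with mean zero and variance one. It belongs to the tempered linear processes of Sabzikar and Surgailis \cite{SS}. We observe
\begin{equation}\label{model}
Y(j)=m\Big(\frac jN\Big)+\sigma_NX_{d,\lambda_N}(j)\qquad(j=1,\ldots,N),
\end{equation}
where $\sigma_N>0$ is the noise level, and we estimate $m$ at a point.

De Brabanter and Sabzikar \cite{DS} studied kernel estimators in this model, with a symmetric density as the kernel. For every $d>0$, the limiting variance in their Theorem 3.2(c) is a quadratic form in that density, built from a rescaling of the Mat\'ern covariance
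\begin{equation}\label{matern}
G_d(t)=\frac{|t|^{d-1/2}\,\mathcal K_{d-1/2}(|t|)}{\sqrt\pi\,2^{d-1/2}\,\Gamma(d)},
\end{equation}
where $\mathcal K$ is the modified Bessel function of the second kind. They ask for the optimal bandwidth \cite[Remark 3.5]{DS} and keep the kernel fixed. For independent errors the optimal kernel is Epanechnikov's parabola \cite{Epan}, which is also linear minimax over a second order Taylor class \cite{SY,AK}. For FLUR errors the question does not seem to have been raised.

If time is measured in units of the correlation length $1/\lambda_N$, kernel and bandwidth combine into one probability measure $\nu$. When the bandwidth is comparable to the correlation length, the mean squared error is governed by
\begin{equation}\label{F}
F_\beta(\nu)=\iint G_d(t-y)\,d\nu(t)\,d\nu(y)+\beta\Big(\int t^2\,d\nu(t)\Big)^2,
\end{equation}
where $\beta>0$ weighs squared bias against variance. We call the minimizer $\nu_\beta$ the optimal kernel.

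Our main results, in Section \ref{secshape}, describe $\nu_\beta$ for all $d>0$ and $\beta>0$. For $d<2$ it has a density $(a^2-t^2)^{1-d}\varphi(t)$ on an interval $[-a,a]$, with $\varphi$ positive and analytic. At $d=2$ an atom appears at each endpoint. For every real $d>2$ the support is either finite or of the form
\begin{equation}\label{comb}
[-b,b]\cup\{\pm a_1,\pm a_2,\ldots\},\qquad a_1>a_2>\cdots,\quad a_i\to b\ge0 .
\end{equation}
Thus the continuous part of the kernel cannot end without shedding infinitely many atoms. If $b>0$, the density on $(-b,b)$ tends at $\pm b$ to zero, to a positive number, or to infinity, according as $\sin\pi d$ is positive, zero, or negative. For large $\beta$ there are exactly two atoms, and for small $\beta$ we have \eqref{comb} with $b>0$. The widely used Mat\'ern $5/2$ covariance is the case $d=3$.

Section \ref{secreg} returns to \eqref{model}. In the regime above, $\nu_\beta$ gives asymptotically minimax nonnegative weights at an interior point, and all such weights converge to it. If $d\le2$ or $\beta$ is small, the same holds among all linear estimators. The infinitely many atoms are therefore not caused by the sign constraint.

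The closest earlier results come from potential theory and control. The Riesz kernel $|t|^{2d-1}$, $0<d<1/2$, governs the variance under untempered long memory \cite{HH}. Its equilibrium measure in a quadratic field is a rescaling of $(1-t^2)_+^{1-d}$ \cite{BIK,CV}. For the interaction $|t|^\alpha/\alpha-t^2/2$, the minimizer has a density when $2<\alpha<3$ and is a pair of atoms when $\alpha\ge3$; see Frank \cite{Frank} and the references there. With $\alpha=2d-1$ this matches our threshold, but no minimizer in that family has both atoms and a density. Other interactions lead to finite supports \cite{CFP} or to fractal-like ones \cite{CS}. An accumulation of contact points at a boundary arc, known as chattering, was found by Robbins \cite{Robbins} for third order state constraints. His example is the leading order part of our problem at $d=3$ and is governed by an ordinary differential equation. For noninteger $d$ our problem is nonlocal, and we know of no earlier counterpart of the classification \eqref{comb} or of the endpoint law. In statistics, a linear minimax kernel with infinitely many knots arises for a H\"older class in white noise \cite{Zhao,AK}. That kernel is a continuous function, and its shape comes from the function class. Covariance dependent optimal kernels for spot volatility are studied in \cite{FL}.

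Section \ref{secdef} collects the facts from tempered fractional calculus that we use and turns \eqref{F} into an obstacle problem. Sections \ref{secshape} and \ref{secreg} state the theorems, and Appendix \ref{secproofs} contains the proofs.

Throughout, $n=\lceil d\rceil$, and $C$ is a positive constant whose value may change from line to line. We put $\hat f(\omega)=\int e^{-i\omega t}f(t)\,dt$, $\check f(t)=f(-t)$, $\langle\omega\rangle=(1+\omega^2)^{1/2}$ and $\|f\|_{H^\alpha}^2=(2\pi)^{-1}\int\langle\omega\rangle^{2\alpha}|\hat f(\omega)|^2d\omega$. Analytic means real analytic.

\section{The Mat\'ern energy: Definitions and main properties}\label{secdef}

For real $\alpha$, let $D_\pm^\alpha=(1\pm\partial)^\alpha$ be the Fourier multiplier $(1\pm i\omega)^\alpha$ on tempered distributions. These are the tempered fractional derivatives and integrals of \cite{MS} with unit tempering. On polynomials they act by the binomial series. For $\alpha>0$,
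\[
D_+^{-\alpha}f=g_\alpha*f,\qquad D_-^{-\alpha}f=\check g_\alpha*f,\qquad g_\alpha(t)=\frac{t^{\alpha-1}e^{-t}}{\Gamma(\alpha)}\1_{\{t>0\}},
\]
and $G_\alpha=g_\alpha*\check g_\alpha$ has Fourier transform $\langle\omega\rangle^{-2\alpha}$. The function $G_\alpha$ is even and positive, and it is decreasing and analytic on $(0,\infty)$. Its derivatives of order less than $2\alpha-1$ are bounded and uniformly continuous, while $G_\alpha(0)=\infty$ for $\alpha\le1/2$. We have $G_1(t)=e^{-|t|}/2$ and
\begin{equation}\label{Gtheta}
G_\theta(t)=\frac{\sin\pi\theta}{\pi}\int_1^\infty e^{-v|t|}(v^2-1)^{-\theta}dv\qquad(0<\theta<1),
\end{equation}
so $G_\alpha$ is convex on $(0,\infty)$ for $\alpha\le1$.

Let $L=D_+^dD_-^d=(1-\partial^2)^d$. Writing $D_\pm^d=(1\pm\partial)^nD_\pm^{d-n}$ gives two facts. First, if $f$ vanishes on $(-\infty,b)$, then so does $D_+^df$. Second, off the support of $f$, the distributions $D_+^df$ and $Lf$ are the convolutions of $f$ with
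\begin{equation}\label{k}
g_{-d}(t)=\frac{t^{-d-1}e^{-t}}{\Gamma(-d)}\1_{\{t>0\}}\quad\text{and}\quad
k(t)=-\frac{\sin\pi d}{\pi}\int_1^\infty e^{-v|t|}(v^2-1)^d\,dv
\end{equation}
respectively. Both kernels vanish for integer $d$. Otherwise both have the sign $(-1)^n$, the function $|k|$ is convex and decreasing on $(0,\infty)$, and
\begin{equation}\label{kbound}
|k(t)|\le C|t|^{-1-2d}e^{-|t|/2}\quad(t\ne0),\qquad |k(t)|\ge C^{-1}|t|^{-1-2d}\quad(0<|t|\le2).
\end{equation}

For a finite signed measure, let $I(\nu)=\|\nu\|_{H^{-d}}^2$ and $s(\nu)=\int t^2d|\nu|(t)$. By Plancherel's formula, $F_\beta(\nu)=I(\nu)+\beta s(\nu)^2$ for probability measures.

\begin{prop}\label{propEL}
Let $d>0$ and $\beta>0$.

\noi(i) $F_\beta$ has a unique minimizer $\nu_\beta$ among probability measures. It is symmetric and differs from $\delta_0$.

\noi(ii) Let $S$ be the support of $\nu_\beta$. Put $\gamma=\beta s(\nu_\beta)$, $r=(F_\beta(\nu_\beta)/\gamma)^{1/2}$ and
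\[
\mu=\nu_\beta/\gamma,\qquad\psi=G_d*\mu,\qquad q(t)=r^2-t^2,\qquad u=\psi-q .
\]
Then $u\ge0$ almost everywhere, $u\le0$ on $S$, $S\subset(-r,r)$, and
\begin{equation}\label{Lu}
Lu=\mu-p,\qquad p(t)=r^2+2d-t^2,\qquad \int t^2d\mu(t)=1/\beta .
\end{equation}
\end{prop}

This notation is kept for the rest of the paper, together with $a=\max S$. For $d>1/2$ the function $u$ is continuous, so $u\ge0$ everywhere and $u=0$ on $S$.

\section{The optimal kernel for FLUR errors}\label{secshape}

We begin with the range in which the support is an interval. It contains the local to unity autoregression, $d=1$.

\begin{thm}\label{thmsmall}
Let $0<d\le2$ and $\beta>0$. Then $S=[-a,a]$, and the following hold.
\begin{itemize}
\item[(a)] If $d<2$, then $\nu_\beta$ has a density $K(t)=(a^2-t^2)^{1-d}\varphi(t)$ on $(-a,a)$, where $\varphi$ is positive and analytic on $[-a,a]$.
\item[(b)] If $d=1$, then $K(t)$ is proportional to $a^2+2a+2-t^2$, and $4\beta a^3(a^2+5a+5)=15$.
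\item[(c)] If $d=2$, then $\nu_\beta$ is proportional to
\[
(a^2+4a+6-t^2)\1_{[-a,a]}(t)\,dt+(2a+4)(\delta_{-a}+\delta_a),
\]
and $4\beta a^2(a^3+10a^2+30a+30)=15$.
\end{itemize}
\end{thm}

Beyond $d=2$ the support is never an interval.

\begin{thm}\label{thmlarge}
Let $d>2$ be real and let $\beta>0$.
\begin{itemize}
\item[(a)] Either $S$ is finite, or $S=[-b,b]\cup\{\pm a_1,\pm a_2,\ldots\}$ for some $b\ge0$ and an infinite sequence of atoms $a_1>a_2>\cdots$ that converges to $b$.
\item[(b)] Suppose that the second case holds with $b>0$. Then the restriction of $\nu_\beta$ to $[-b,b]$ has a density $K$ that is positive and analytic on $(-b,b)$. For integer $d$ it is the parabola $p/\gamma$. In general,
\[
\lim_{t\uparrow b}K(t)=
\begin{cases}
0,&\sin\pi d>0,\\
p(b)/\gamma\in(0,\infty),&\sin\pi d=0,\\
\infty,&\sin\pi d<0 .
\end{cases}
\]
\end{itemize}
\end{thm}

Both cases of part (a) occur for each $d>2$.

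\begin{thm}\label{thmboth}
For each $d>2$ there are positive constants $\beta_0$, $\beta_1$ and $C_d$, depending only on $d$, with the following properties.
\begin{itemize}
\item[(a)] If $\beta\ge\beta_1$, then $\nu_\beta=(\delta_{-a}+\delta_a)/2$.
\item[(b)] If $\beta\le\beta_0$, then $S$ has the form \eqref{comb} with $b>0$ and $a-b\le C_d$. Moreover, $b\to\infty$ as $\beta\to0$.
\end{itemize}
\end{thm}

\begin{rem}{\rm
The threshold comes from a parity constraint. Suppose that an interval of $S$ ends at $b$ and is followed by a gap. Then $u$ grows like $(t-b)^{d+j}$ for an integer $j$, and Lemma \ref{lemedge} shows that $j$ is odd and $j\ge d-1$. The value $j=1$ is available only for $d\le2$. Lemma \ref{lemnoedge} excludes all larger values when $d>2$.}
\end{rem}

\begin{rem}{\rm
We do not determine the rate at which $a_i\to b$; the self-similar solution in \cite{Robbins} suggests that it is geometric. We also do not prove that a single critical value of $\beta$ separates finite from infinite supports.}
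\end{rem}

\section{Minimax linear estimation in fixed equispaced design}\label{secreg}

Fix $0<x<1$ and $M>0$. Let $\mathcal T$ be the class of functions $m$ on $[0,1]$ that are differentiable at $x$ and satisfy
\[
|m(y)-m(x)-m'(x)(y-x)|\le M(y-x)^2/2\qquad(0\le y\le1).
\]
For weights $w\in\R^N$ in the model \eqref{model}, define
\[
\mathcal R_N(w)=\sup_{m\in\mathcal T}\E\Big(\sum_{j=1}^Nw_jY(j)-m(x)\Big)^2,\qquad
\nu^w=\sum_{j=1}^Nw_j\delta_{t_j},\qquad t_j=\lambda_N(j-Nx).
\]
We work under the following conditions.

\smallskip
{\bf Assumption 1.} $\lambda_N\to0$ and $N\lambda_N\to\lambda_*\in(0,\infty]$.

{\bf Assumption 2.} $\beta_N:=M^2/(4\sigma_N^2N^4\lambda_N^{5-2d})\to\beta\in(0,\infty)$.

{\bf Assumption 3.} $\lambda_*\min(x,1-x)>a$.
\smallskip

Assumption 2 says that squared bias and variance balance at a bandwidth of order $1/(N\lambda_N)$. With $\sigma_N=1$ and $d<1/2$, all three assumptions hold when $\lambda_N$ is a multiple of $N^{-4/(5-2d)}$. For $d>1/2$, Assumption 2 makes the standard deviation of the errors of order $(N\lambda_N)^{-2}$. Assumption 3 lets the window fit inside the sample, and it is automatic when $\lambda_*=\infty$.

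\begin{thm}\label{thmreg}
Let $d>0$ and let Assumptions 1--3 hold. Put $w_j^*=\int(1-|t-t_j|/\lambda_N)_+\,d\nu_\beta(t)$.
\begin{itemize}
\item[(a)] As $N\to\infty$,
\begin{equation}\label{risk}
\inf_{w\ge0}\mathcal R_N(w)\sim\mathcal R_N(w^*)\sim\sigma_N^2\lambda_N^{1-2d}F_\beta(\nu_\beta).
\end{equation}
If nonnegative weights satisfy $\mathcal R_N(w)\sim\mathcal R_N(w^*)$, then $\nu^w\to\nu_\beta$ weakly.
\item[(b)] If $d\le2$, or if $d>2$ and $\beta\le\beta_0$, then \eqref{risk} also holds with the infimum over all $w\in\R^N$. In that case, any real weights with $\mathcal R_N(w)\sim\mathcal R_N(w^*)$ satisfy $\nu^w\to\nu_\beta$ in the sense of distributions.
\end{itemize}
\end{thm}

\begin{rem}{\rm
Normalized weights from a fixed continuous, compactly supported density can converge only to a rescaling of that density, to $\delta_0$, or to zero. For $d\ge2$ they are therefore not asymptotically minimax, whatever the bandwidth. We make no claim about the numerical size of the loss. Theorem \ref{thmreg} concerns linear estimators, and $w^*$ depends on $d$, $\lambda_N$ and $\beta$, which are taken as known.}
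\end{rem}

\appendix
\section{Proofs}\label{secproofs}

We prove Proposition \ref{propEL}, then five lemmas, and then the theorems. Three of the tools are classical: the Wiener--Hopf factorization $L=D_+^dD_-^d$, convexity of a potential in a gap of the support (compare \cite{CS}), and the energy method for higher order equations \cite{Bernis}, which we combine with a De Giorgi iteration.

\pf{Proposition \ref{propEL}}
A minimizing sequence has bounded second moments, so it is tight. Both $I$ and $s$ are weakly lower semicontinuous, so a minimizer exists. Since $I$ is strictly convex and $s^2$ is convex, it is unique, and hence symmetric.

Let $U(t)=G_d*\nu_\beta(t)+\gamma t^2$, and let $\nu$ be a probability measure with $F_\beta(\nu)<\infty$. Differentiating $F_\beta$ along the segment from $\nu_\beta$ to $\nu$ gives
\[
\int U\,d\nu\ge\int U\,d\nu_\beta=F_\beta(\nu_\beta).
\]
Take for $\nu$ normalized restrictions of Lebesgue measure, and then of $\nu_\beta$. It follows that $U\ge F_\beta(\nu_\beta)$ almost everywhere and that $U=F_\beta(\nu_\beta)$ holds $\nu_\beta$-almost everywhere. As $U$ is lower semicontinuous, $U\le F_\beta(\nu_\beta)$ on $S$.

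If $\nu_\beta=\delta_0$, we would get $G_d\ge G_d(0)$ almost everywhere, which is false. So $\gamma>0$, and $u=(U-F_\beta(\nu_\beta))/\gamma$ has the stated signs. On $S$ we have $q\ge\psi>0$. Finally, $L\psi=\mu$ and $Lq=q-dq''=p$.
\epf

For a compact interval $J$, \eqref{Lu} and \eqref{k} give, in the interior of $J$,
\begin{equation}\label{pJ}
L(u\1_J)=\mu-p_J,\qquad p_J(t):=p(t)+\int_{\R\setminus J}u(y)k(t-y)\,dy .
\end{equation}
There $p_J$ is analytic. It is strictly concave if $k<0$, and $p_J\ge p$ if $k\ge0$.

Suppose next that $J=[-b,b]\subset S$ with $b>0$. Then $u=0$ almost everywhere on $J$, so $\mu$ has the density $p_J$ on $(-b,b)$. Put $u_+=u\1_{(b,\infty)}$ and
\[
Q(t)=D_+^dq(t)=r^2-t^2-2dt-d(d-1),\qquad R(t)=\int_{-\infty}^{-b}u(y)g_{-d}(t-y)\,dy .
\]
The function $R$ is analytic on $(-b,\infty)$. Applying $D_+^d$ to $u=G_d*\mu-q$ gives
\begin{equation}\label{WH}
D_+^du_+=\check g_d*\mu-Q-R\quad\text{on }(-b,\infty),\qquad D_+^du_+=0\quad\text{on }(-\infty,b).
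\end{equation}

\begin{lem}\label{lemedge}
Let $d>0$ and $0<b<c\le\infty$. Suppose that $[-b,b]\subset S$ and $(b,c)\cap S=\emptyset$. Let $\mu_0$ and $\mu_1$ be the restrictions of $\mu$ to $(-\infty,b]$ and $[c,\infty)$, and put $W=\check g_d*\mu_1-Q-R$, which is analytic on $(-b,c)$. Then
\begin{equation}\label{edge}
\check g_d*\mu_0=-W\ \text{ a.e.\ on }(-b,b),\qquad u(t)=\int_b^tg_d(t-y)W(y)\,dy\ \text{ on }(b,c).
\end{equation}
Moreover, $W$ has at $b$ a zero of odd order $j\ge d-1$.
\end{lem}

\pf{Lemma \ref{lemedge}}
By \eqref{WH}, $D_+^du_+$ is a locally integrable function. It vanishes on $(-\infty,b)$ and equals $W+\check g_d*\mu_0$ on $(-b,\infty)$. Since $\check g_d*\mu_0=0$ on $(b,\infty)$ and $u_+=g_d*D_+^du_+$, we obtain \eqref{edge}.

The first identity shows that $W$ is negative just to the left of $b$. The second, with $u\ge0$ and analyticity, shows that $W$ is positive just to the right of $b$. Hence $j$ is odd. For $d\ge1$ we have $\check g_d*\mu_0(t)\le C(b-t)^{d-1}$ for $t<b$, so $j\ge d-1$. For $d<1$ this bound on $j$ is trivial.
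\epf

In the next four lemmas $d>2$. Then $u\in C^l$ for all $l<2d-1$, and in particular $u\in C^n$. Let $Z=\{u=0\}$, so that $S\subset Z\subset(-r,r)$, and let $Z'$ be the set of accumulation points of $Z$. By Rolle's theorem,
\begin{equation}\label{flat}
u^{(l)}(z)=0\qquad\text{for }z\in Z'\text{ and }0\le l<2d-1 .
\end{equation}

\begin{lem}\label{lemres}
Let $d>2$ and $\sin\pi d>0$. Then $\int u(y)|k(z-y)|\,dy\le p(z)$ for every $z\in Z'$.
\end{lem}

\pf{Lemma \ref{lemres}}
Here $n-1$ is even and $\theta=d-n+1\in(0,1)$. Put $q_1=(1-\partial^2)^{n-1}q$ and $f=G_\theta*\mu-q_1$. Then $f$ is lower semicontinuous and locally integrable, and $(1-\partial^2)^{n-1}u=f$. So $u^{(2n-3)}$ is locally absolutely continuous. By \eqref{flat}, $u^{(2n-2)}-f$ agrees almost everywhere with a continuous function that vanishes at $z$. If $f(z)>0$, Taylor's formula would give $u>0$ in a punctured neighbourhood of $z$. Hence $f(z)\le0$.

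For $\tau>0$, let $\rho_\tau$ have Fourier transform $(\tau+\langle\omega\rangle^{2\theta})^{-1}$. Kato's formula \cite{Kato} states that
\[
\frac1{\tau+\xi^\theta}=\frac{\sin\pi\theta}{\pi}\int_0^\infty\frac{y^\theta}{|\tau+e^{i\pi\theta}y^\theta|^2}\,\frac{dy}{y+\xi}\qquad(\xi>0).
\]
With $\xi=1+\omega^2$ and $y=v^2-1$ it gives
\[
\rho_\tau(t)=\int_1^\infty e^{-v|t|}\varpi_\tau(v)\,dv,\qquad
\varpi_\tau(v)=\frac{\sin\pi\theta}{\pi}\,\frac{(v^2-1)^\theta}{|\tau+e^{i\pi\theta}(v^2-1)^\theta|^2}\ge0 .
\]
The resolvent identity $G_\theta-\tau\rho_\tau*G_\theta=\rho_\tau$ and lower semicontinuity show that $\tau\rho_\tau*G_\theta\le G_\theta$ everywhere. Also $q_1-\tau\rho_\tau*q_1=\rho_\tau*p$. Therefore $\rho_\tau*f(z)$ converges absolutely, and
\begin{equation}\label{meanvalue}
\tau\rho_\tau*f(z)\le f(z)+\rho_\tau*p(z)\le\rho_\tau*p(z).
\end{equation}
Integrate by parts on each side of $z$. The boundary terms vanish by \eqref{flat}, so
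\[
\int e^{-v|z-y|}f(y)\,dy=(v^2-1)^{n-1}\int e^{-v|z-y|}u(y)\,dy .
\]
Multiplying \eqref{meanvalue} by $\tau$, we find
\[
\int_1^\infty\tau^2\varpi_\tau(v)(v^2-1)^{n-1}\int e^{-v|z-y|}u(y)\,dy\,dv\le\tau\rho_\tau*p(z).
\]
As $\tau\to\infty$, the right side tends to $p(z)$, and $\tau^2\varpi_\tau(v)\to\pi^{-1}\sin(\pi d)(v^2-1)^\theta$. Fatou's lemma and \eqref{k} finish the proof.
\epf

\begin{lem}\label{lemconvex}
Let $d>2$. Then $Z'$ is empty or equal to $J=[-b,b]$ for some $b\ge0$. If $b>0$, then $J\subset S$ and $p_J>0$ on $(-b,b)$.
\end{lem}

\pf{Lemma \ref{lemconvex}}
Let $z<z'$ be points of $Z'$, and let $J=[z,z']$. We claim that $p_J>0$ on $(z,z')$. If $k\ge0$, then $p_J\ge p>0$. If $k<0$, then $p_J$ is strictly concave, and its limits at $z$ and $z'$ are nonnegative by monotone convergence and Lemma \ref{lemres}. This proves the claim.

By \eqref{flat}, $u\1_J\in C^n(\R)$. Take $\chi_\epsilon\in C_c^\infty((z,z'))$ with $\chi_\epsilon\ge0$, $\chi_\epsilon=1$ on $[z+\epsilon,z'-\epsilon]$ and $\chi_\epsilon^{(l)}=O(\epsilon^{-l})$. Again by \eqref{flat}, $\chi_\epsilon u\to u\1_J$ in $C^n$, and hence in $H^d$. Pair \eqref{pJ} with $\chi_\epsilon u$. Since $u=0$ on $S$,
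\[
\|u\1_J\|_{H^d}^2=-\lim_{\epsilon\to0}\int\chi_\epsilon u\,p_J\,dt\le0 .
\]
So $u=0$ on $J$, and by \eqref{pJ} the measure $\mu$ has the positive density $p_J$ on $(z,z')$. Thus $Z'$ is convex. It is also compact and symmetric.
\epf

\begin{lem}\label{lemnoedge}
Let $d>2$ and $[-b,b]\subset S$ with $b>0$. Then $S$ meets $(b,b+\epsilon)$ for every $\epsilon>0$.
\end{lem}

\pf{Lemma \ref{lemnoedge}}
Suppose not. Let $c$ be the first point of $S$ to the right of $b$, with $c=\infty$ if there is none. We count the zeros of the function $W$ of Lemma \ref{lemedge}. The order $j$ of its zero at $b$ is odd and at least $d-1>1$. Hence
\begin{equation}\label{order}
j\ge3,\qquad j\ge n-1,\qquad j\ge n\ \text{ if $n$ is odd}.
\end{equation}
Put $\Phi(t)=e^{-t}W(t)$ and $\delta=n-d\in[0,1)$. On $(-b,c)$,
\begin{equation}\label{Phin}
(-1)^{n+1}e^t\Phi^{(n)}=-D_-^nW=A_1+P+(-1)^nA_2,
\end{equation}
where $A_2=(-1)^nD_-^nR$ and
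\[
A_1(t)=-\frac1{\Gamma(-\delta)}\int(y-t)^{-\delta-1}e^{t-y}d\mu_1(y),\qquad
P(t)=D_-^\delta p(t)=p(t)+2\delta t+\delta(1-\delta).
\]
For integer $d$, both $A_1$ and $A_2$ vanish. In all cases $A_1$ is nonnegative and nondecreasing. The function $(-1)^ne^tR(t)$ is completely monotone, and $D_-(e^{-t}f)=e^{-t}(2f-f')$. So $e^tA_2$ is completely monotone, and so is $A_2$.

{\it Case $c<\infty$.} Since $u(c)=u'(c)=0$, \eqref{edge} gives
\[
\int_b^c(c-y)^{d-1}e^yW(y)\,dy=\int_b^c(c-y)^{d-2}e^yW(y)\,dy=0 .
\]
Thus $W$ is orthogonal to all affine functions with respect to a positive weight, and it changes sign at least twice in $(b,c)$. Counting multiplicities, $\Phi$ has at least $j+2$ zeros in $[b,c)$. By \eqref{order} and Rolle's theorem, $\Phi^{(n)}$ has at least one zero there if $n$ is even, and at least two if $n$ is odd.

If $n$ is even, the right side of \eqref{Phin} is at least $p>0$ on $[b,c)$, a contradiction. Let $n$ be odd. From $u(a)=u'(a)=0$ we get
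\[
r^2-a^2-2a=D_+q(a)=D_+\psi(a)=g_{d-1}*\check g_d*\mu(a)>0 .
\]
Hence $P+P'\ge r^2+2d-t^2-2t>0$ on $[0,a]$. So $e^t(A_1+P-A_2)$ has a positive derivative on $[b,c)$. It has at most one zero there, counting multiplicity, which is again a contradiction.

{\it Case $c=\infty$.} Now $A_1=0$, and $\Phi$ tends to zero at infinity together with all its derivatives. Apply Rolle's theorem on $[b,\infty]$. Each of the first $j$ differentiations adds at least one distinct zero in $(b,\infty)$, and later ones lose none. So $\Phi^{(n)}$ has at least $\min(j,n)\ge3$ distinct zeros in $(b,\infty)$. If $n$ is odd, however, $P-A_2$ is strictly concave and has at most two zeros. If $n$ is even, $P+A_2$ is positive on $[0,1]$ and strictly decreasing on $[1,\infty)$, so it has at most one zero in $(b,\infty)$.
\epf

The last lemma says that $u$ vanishes wherever it is small, at any scale.

\begin{lem}\label{lemdead}
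For each $d>2$ there is $\kappa>0$ with the following property. Let $z\in\R$, $0<\ell\le1$, $H>0$ and $J=[z-2\ell,z+2\ell]$. If
\[
p_J(t)\ge H\quad\text{for }|t-z|\le3\ell/2,\qquad\text{and}\qquad\int_Ju\,dt\le\kappa H\ell^{2d+1},
\]
then $u=0$ on $[z-\ell,z+\ell]$.
\end{lem}

\pf{Lemma \ref{lemdead}}
Replace $u(t)$ by $u(z+\ell t)/(H\ell^{2d})$ and $L$ by $(\ell^2-\partial^2)^d$, and rescale $\mu$, $p$ and $k$ accordingly. Then \eqref{pJ} still holds, and we may take $J=[-2,2]$ and $H=1$. All constants below depend only on $d$. We still have $|k(t)|\le C|t|^{-1-2d}$. For $f\in H^d$ supported in $J$, $\eta\in C_c^\infty(J)$ and $T\ge1$,
\begin{gather}
\|f\|_{H^d}^2\le C\langle Lf,f\rangle,\qquad\|f\|_{H^{d-1}}\le T^{-1}\|f\|_{H^d}+CT^d\|f\|_{L^1},\label{interp}\\
\|[L,\eta]f\|_{H^{-d}}\le C\|\eta\|_{C^{2n+2}}\|f\|_{H^{d-1}},\label{comm}
\end{gather}
where $[L,\eta]f=L(\eta f)-\eta Lf$. The first bound is Poincar\'e's inequality. The second follows by splitting the Fourier integral at $|\omega|=T$. The third follows from Young's inequality, because the mean value theorem and Peetre's inequality give
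\[
|(\ell^2+\omega^2)^d-(\ell^2+\xi^2)^d|\le C\langle\omega-\xi\rangle^{2d}\langle\omega\rangle^d\langle\xi\rangle^{d-1}.
\]
For $i\ge0$, put $J_i=[-1-2^{-i},1+2^{-i}]$ and $E_i=\int_{J_i}u\,dt$.

{\it Step 1.} We show that there is $\Theta\ge2^{2d+2}$ such that
\begin{equation}\label{step}
p_{J_i}\ge\tfrac12\ \text{ on }J_{i+1}\quad\Longrightarrow\quad E_{i+2}\le\Theta^{i+1}E_i^2 .
\end{equation}
Let $f=u\1_{J_i}$. Choose smooth cutoffs $0\le\eta_l\le1$, $l\ge0$, supported in $J_{i+1}$, with $\|\eta_l\|_{C^j}\le C_j2^{(i+l)j}$. We require that $\eta_0=1$ on $J_{i+2}$, and that $\eta_{l+1}=1$ within distance $2^{-i-l-4}$ of the support of $\eta_l$. Put
\[
V_l=\Big(\|\eta_lf\|_{H^d}^2+\int\eta_l^2f\,dt\Big)^{1/2}.
\]
Pair the identity $L(\eta_lf)=\eta_l(\mu-p_{J_i})+[L,\eta_l]f$ with $\eta_lf$. The term with $\mu$ vanishes, so $V_l\le C\|[L,\eta_l]f\|_{H^{-d}}$. Next,
\[
[L,\eta_l]f=[L,\eta_l](\eta_{l+1}f)-\eta_lL\big((1-\eta_{l+1})f\big).
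\]
We bound the first term by \eqref{comm} and \eqref{interp}, and the second by the estimate for $k$. With $\alpha=2n+2$, this gives
\[
V_l\le C2^{(i+l)\alpha}\big(T^{-1}V_{l+1}+T^dE_i\big).
\]
Let $\alpha'=\alpha(d+1)$, and take $T$ to be a large constant times $2^{(i+l)\alpha}$. Then
\[
V_l\le2^{-\alpha'-1}V_{l+1}+C2^{(i+l)\alpha'}E_i .
\]
Since $u\in C^n$, we have $V_l=O(2^{ln})$ as $l\to\infty$. Iterating in $l$ therefore gives $V_0\le C2^{i\alpha'}E_i$. As $E_{i+2}\le V_0^2$, this proves \eqref{step}.

{\it Step 2.} For small $\kappa$, we show by induction that $E_i\le\kappa\Theta^{1-i}$. This holds for $i=0,1$. Suppose that it holds up to the index $i+1$. For $j<i$, the set $J_j\setminus J_{j+1}$ is at distance at least $2^{-j-2}$ from $J_{i+1}$. So on $J_{i+1}$,
\[
p_{J_i}\ge1-C\sum_{j<i}2^{j(1+2d)}E_j\ge1-2C\kappa\Theta\ge\tfrac12 .
\]
By \eqref{step}, $E_{i+2}\le\kappa^2\Theta^{3-i}\le\kappa\Theta^{-1-i}$, provided that $\kappa\le\Theta^{-4}$. Hence $E_i\to0$, and $u=0$ on $[-1,1]$.
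\epf

\pf{Theorem \ref{thmsmall}}
Suppose that $(z,z')$ is a bounded component of $\R\setminus S$. Let first $d\le1$. Then $u$ is strictly convex on $(z,z')$. By monotone convergence its limits at the endpoints are $u(z)\le0$ and $u(z')\le0$. So $u<0$ inside, which is impossible.

Let now $1<d\le2$. Then $u\in C^1$, and $u=u'=0$ at $z$ and $z'$. The function $f=u-u''=G_{d-1}*\mu-q-2$ is integrable and strictly convex on $(z,z')$. Integration by parts shows that it is orthogonal there to $e^t$ and $e^{-t}$. So $f$ changes sign twice, and by convexity it is positive near $z$. Then $u(t)=-\int_z^t\sinh(t-y)f(y)\,dy<0$ near $z$, which is again impossible. Hence $S=[-a,a]$, and $a>0$ by Proposition \ref{propEL}.

On $(-a,a)$ the measure $\mu$ has the analytic density $p_S$. For $d<1$ this density is nonnegative and strictly concave, so it is positive. For $1\le d\le2$ we have $k\ge0$, so $p_S\ge p>0$.

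Apply Lemma \ref{lemedge} with $b=a$ and $c=\infty$. Then $W=-Q-R$ and $W(a)=0$. Just to the left of $a$, \eqref{edge} reads
\[
\frac1{\Gamma(d)}\int_{y>t}(y-t)^{d-1}e^{-y}d\mu(y)=-e^{-t}W(t)=\sum_{j\ge1}c_j\frac{(a-t)^j}{j!},\qquad c_1=e^{-a}W'(a).
\]
We invert this Abel integral term by term. On some interval $(a-\epsilon,a]$,
\[
e^{-y}d\mu(y)=\sum_{j\ge1}c_j\frac{(a-y)^{j-d}}{\Gamma(j+1-d)}\,dy ,
\]
where for $d=2$ the first term is to be read as $c_1\delta_a$. We claim that $W'(a)>0$. For $1\le d\le2$, this holds because $-Q'(a)=2a+2d$ and $R'\le0$. For $d<1$, it holds because a positive concave density cannot be $o(a-y)$. With symmetry, this proves (a).

For $d=1$ and $d=2$ we have $R=0$ and $p_S=p$. The equation $W(a)=0$ gives $r^2=a^2+2a$ and $r^2=a^2+4a+2$ respectively. For $d=2$, the atom of $\mu$ at $a$ has mass $W'(a)=2a+4$. The equations for $a$ are the last identity in \eqref{Lu}.
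\epf

\pf{Theorem \ref{thmlarge}}
(a) Let $S$ be infinite. By Lemma \ref{lemconvex}, $Z'=J=[-b,b]$, and every point of $S\setminus J$ is isolated and hence an atom. If $b=0$, then $0$ is the only accumulation point of $S$, and (a) follows by symmetry. If $b>0$, then $J\subset S$, and (a) follows from Lemma \ref{lemnoedge}.

(b) On $(-b,b)$ the density $K=p_J/\gamma$ is analytic, and it is positive by Lemma \ref{lemconvex}. We check that $\mu\{b\}=0$. For noninteger $d$, \eqref{WH} gives $\check g_d*\mu=Q+R$ on $(-b,b)$. Applying $D_-^{n-1}$ shows that $\check g_{d-n+1}*\mu$ is essentially bounded on $(0,b)$. Since $g_{d-n+1}(0+)=\infty$, there is no atom at $b$. For integer $d$, \eqref{Lu} gives $u^{(2d-1)}(b+)=(-1)^d\mu\{b\}$. If this were nonzero, \eqref{flat} would make $u$ nonzero just to the right of $b$, contrary to (a).

For integer $d$ we have $p_J=p$, and nothing remains to be shown. Let $d$ be noninteger. By monotone convergence,
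\[
\lim_{t\uparrow b}p_J(t)=p_*:=p(b)+\int u(y)k(b-y)\,dy .
\]
If $\sin\pi d>0$, then $0\le p_*<\infty$. If $\sin\pi d<0$, then $0<p_*\le\infty$. It therefore suffices to exclude $0<p_*<\infty$.

In that case $u(y)|b-y|^{-1-2d}$ is integrable near $b$, by \eqref{kbound}. With $J(\ell)=[b-2\ell,b+2\ell]$ we get $\int_{J(\ell)}u\,dt=o(\ell^{2d+1})$ as $\ell\to0$. For $|t-b|\le3\ell/2$ and $y\notin J(\ell)$, we have $|k(t-y)|\le|k((b-y)/4)|$. By dominated convergence, $p_{J(\ell)}(t)\to p_*$ uniformly over such $t$. Lemma \ref{lemdead}, with $H=p_*/2$ and small $\ell$, now shows that $u$ vanishes in a neighbourhood of $b$. This contradicts $Z'=[-b,b]$.
\epf

\pf{Theorem \ref{thmboth}}
(a) Let $\beta\to\infty$. From $\beta s(\nu_\beta)^2\le F_\beta(\delta_0)=G_d(0)$ we get $s(\nu_\beta)\to0$. Hence $G_d^{(l)}*\nu_\beta\to G_d^{(l)}$ uniformly for $l=1,2$. Some $t\in S$ satisfies $t^2\le s(\nu_\beta)$, and $u''(t)\ge0$ there. This gives $\liminf2\gamma\ge|G_d''(0)|$. From $u'(a)=0$ we get
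\[
2\gamma a=|G_d'(a)|+o(1).
\]
So $a$ stays bounded, and each limit point $a_*$ satisfies $|G_d''(0)|a_*\le|G_d'(a_*)|$. Since $\hat G_d>0$, we have $|G_d''(t)|<|G_d''(0)|$ for $t\ne0$. This forces $a_*=0$.

The function $G_d^{(4)}=G_d-2G_{d-1}+G_{d-2}$ is positive near the origin. Indeed, it tends to $+\infty$ there if $d\le5/2$, and otherwise it is continuous with a positive value at $0$. For large $\beta$ it follows that $u^{(4)}=G_d^{(4)}*\mu>0$ almost everywhere on $[-a,a]$, so $u''$ is strictly convex there. Three points of $S$ would be three double zeros of $u$ and would give four distinct zeros of $u''$. Hence $S=\{-a,a\}$.

(b) On $S$ we have $r^2\ge\psi\ge G_d(2r)\mu(\R)$. By \eqref{Lu}, $1/\beta\le r^4/G_d(2r)$, so $r\to\infty$ as $\beta\to0$. Assume $r\ge1$. The constants below depend only on $d$.

Fix a smooth $0\le\chi\le1$ that equals $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$. Put $\psi_0(t)=q(t)\chi(|t|-r)$ and $\Delta(t)=\big||t|-r\big|$. The functions $\psi_0$ and $q-\psi_0$ are supported in $\{|t|\le r+1\}$ and $\{|t|\ge r\}$ respectively. Their derivatives up to order $2n+2$ are bounded by $Cr(1+\Delta)^2$. Also $Lf=G_{n+1-d}*(1-\partial^2)^{n+1}f$, with $G_{n+1-d}(t)\le Ce^{-|t|/2}$. Therefore
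\[
|L\psi_0-p|\le Cre^{-\Delta/2}\ \text{ on }[-r,r],\qquad|L\psi_0|\le Cre^{-\Delta/2}\ \text{ outside }[-r,r].
\]
On $[-r,r]$ we have $\psi-\psi_0=u\ge0$ and $p>0$. Moreover $\langle L\psi,\psi-\psi_0\rangle=\int u\,d\mu=0$. Hence
\[
\|\psi-\psi_0\|_{H^d}^2=-\int(\psi-\psi_0)L\psi_0\,dt\le Cr\int|\psi-\psi_0|e^{-\Delta/2}dt\le Cr\|\psi-\psi_0\|_{L^2}.
\]
By Sobolev's inequality,
\begin{equation}\label{supbound}
\|\psi-\psi_0\|_\infty\le Cr,\qquad\text{and so}\qquad u(t)\le Cr\big(1+(|t|-r)_+\big)^2 .
\end{equation}

Let $|z|\le r-C_d$ with $C_d\ge4$, and let $J=[z-2,z+2]$. On $J$ we have $p\ge rC_d/2$. By \eqref{supbound} and \eqref{kbound}, $\int_Ju\,dt\le Cr$, and $|p_J(t)-p(t)|\le Cr$ for $|t-z|\le3/2$. Here $C$ does not depend on $C_d$. For large $C_d$, Lemma \ref{lemdead} thus applies with $\ell=1$ and $H=rC_d/4$.

It follows that $u=0$ on $\{|t|\le r-C_d\}$. If $r>C_d$, Lemma \ref{lemconvex} and Theorem \ref{thmlarge} give \eqref{comb} with $b\ge r-C_d$. As $a<r$, this proves (b).

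For use below, note that $\psi=q\le r^2$ on $\{|t|\le r-C_d\}$, while $\psi\le Cr$ elsewhere by \eqref{supbound}. We choose $\beta_0$ so small that $\psi\le r^2$ on $\R$.
\epf

\pf{Theorem \ref{thmreg}}
Write $\lambda=\lambda_N$. The class $\mathcal T$ contains all affine functions, so $\mathcal R_N(w)=\infty$ unless $\sum w_j=1$ and $\sum w_jt_j=0$. We consider only such weights. The largest absolute bias is then $Ms(\nu^w)/(2N^2\lambda^2)$. By the spectral representation of \eqref{flur},
\[
F^N(w):=\frac{\mathcal R_N(w)}{\sigma_N^2\lambda^{1-2d}}=I_N(\nu^w)+\beta_Ns(\nu^w)^2,\qquad
I_N(\nu)=\frac1{2\pi}\int_{|\omega|\le\pi/\lambda}|\hat\nu|^2f_N\,d\omega,
\]
where $f_N(\omega)=\lambda^{2d}|1-e^{-\lambda(1+i\omega)}|^{-2d}$. We have $f_N(\omega)\to\langle\omega\rangle^{-2d}$ pointwise, and
\begin{equation}\label{fN}
\langle\omega\rangle^{-2d}\le f_N(\omega)\le C\langle\omega\rangle^{-2d}\qquad(|\omega|\le\pi/\lambda,\ \lambda\le1).
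\end{equation}

{\it Upper bound.} By Assumption 3, for large $N$ the weights $w^*$ have total mass one and mean zero. Clearly $\nu^{w^*}\to\nu_\beta$ weakly and $s(\nu^{w^*})\to s(\nu_\beta)$. For $d>1/2$, dominated convergence gives $I_N(\nu^{w^*})\to I(\nu_\beta)$. For $d\le1/2$, the density $K$ is bounded by Theorem \ref{thmsmall}, so $w_j^*\le C\lambda$ and
\[
\int_{|\omega|\le\pi/\lambda}|\widehat{\nu^{w^*}}|^2d\omega=\frac{2\pi}\lambda\sum_j(w_j^*)^2\le C .
\]
The frequencies $|\omega|>T$ then contribute at most $CT^{-2d}$ to $I_N$, and the same limit follows. Thus $F^N(w^*)\to F_\beta(\nu_\beta)$.

{\it Lower bound.} For $\phi\in C_c^\infty(\R)$, put
\[
\hat\phi_N(\omega)=\lambda\sum_{j\in\mathbb Z}\phi(t_j)e^{-i\omega t_j},\qquad
\|\phi\|_N^2=\frac1{2\pi}\int_{|\omega|\le\pi/\lambda}|\hat\phi_N|^2\langle\omega\rangle^{2d}d\omega .
\]
By Poisson summation, $\|\phi\|_N\to\|\phi\|_{H^d}$. For every finite signed measure $\nu$ on the grid, Parseval's identity and \eqref{fN} give
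\begin{equation}\label{dual}
\Big|\int\phi\,d\nu\Big|\le I_N(\nu)^{1/2}\|\phi\|_N .
\end{equation}

The function $\psi$ belongs to $H^d$ and vanishes at infinity. It is continuous; for $d\le1/2$ this holds because $K$ is bounded. Hence $\psi\ge q$ everywhere. Given $\epsilon>0$, truncation and mollification give $\phi\in C_c^\infty$ with $\|\phi-\psi\|_{H^d}+\|\phi-\psi\|_\infty\le\epsilon$.

Under the conditions of (b) we also have $\psi\le r^2$. For $d>2$ this was shown above. For $d\le2$ it holds because $\psi=q$ on $[-a,a]$ and $\psi$ decreases on $[a,\infty)$. Thus $|\psi(t)-r^2|\le t^2$. In these cases $\psi=q$ near the origin, so $\phi$ can be taken equal to $\psi$ on a fixed neighbourhood of the origin, and we can arrange that $|\phi(t)-\psi(t)|\le\epsilon t^2$.

Consequently, for nonnegative weights in (a) and for real weights in (b),
\[
\int\phi\,d\nu^w\ge r^2-\epsilon-(1+\epsilon)s(\nu^w).
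\]
By \eqref{dual}, $I_N(\nu^w)\ge2\gamma\int\phi\,d\nu^w-\gamma^2\|\phi\|_N^2$. Adding $\beta_Ns(\nu^w)^2$ and minimizing over the value of $s(\nu^w)$ gives
\[
F^N(w)\ge2\gamma(r^2-\epsilon)-(1+\epsilon)^2\gamma^2/\beta_N-\gamma^2\|\phi\|_N^2 .
\]
Now $\gamma r^2=F_\beta(\nu_\beta)$, $\gamma^2/\beta=\beta s(\nu_\beta)^2$ and $\gamma^2\|\psi\|_{H^d}^2=I(\nu_\beta)$. So the right side tends to $F_\beta(\nu_\beta)$ as $N\to\infty$ and then $\epsilon\to0$. This proves both versions of \eqref{risk}.

{\it Convergence of the weights.} By the parallelogram law and the convexity of $s^2$,
\[
\tfrac14I_N(\nu^w-\nu^{w^*})\le\tfrac12F^N(w)+\tfrac12F^N(w^*)-F^N\big(\tfrac12(w+w^*)\big).
\]
If $\mathcal R_N(w)\sim\mathcal R_N(w^*)$, the lower bound shows that the left side tends to zero. By \eqref{dual}, $\int\phi\,d\nu^w\to\int\phi\,d\nu_\beta$ for all $\phi\in C_c^\infty$. For probability measures this is weak convergence.
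\epf

\end{document}
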